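\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Wass}{\mathcal{W}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\supp}{\mathrm{supp}}

\title{Distributed Sampling in $O(\log n)$ Rounds from\\ Hamming Path Coupling or Coupling Independence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Carlson, Frishberg, and Vigoda (2023) asked whether path coupling for a local sequential Markov chain always yields a distributed sampler with $O(\log n)$ rounds. We prove that it does, in the LOCAL model, whenever the coupling contracts Hamming distance (possibly with polynomially bounded vertex weights) at the standard rate. The chain need not be reversible. The bound is optimal, and it does not depend on the maximum degree, the number of spins, or the number of vertices changed by one update.

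Two further theorems address other metrics. First, every locally admissible spin system with bounded coupling independence can be approximately sampled in $O(\log n)$ rounds, at any degree; the previous general bound was $O(\log^3 n)$. This gives an $O(\log n)$-round sampler for the ferromagnetic Ising model in a constant positive field, on every graph and at every temperature. Second, every local chain can be simulated for polynomial time in $O(\rho\log^3 n)$ rounds, where $\rho\ge1$ bounds the distance at which one initial spin has inverse-polynomial influence on the law of the trajectory. That distance is also a lower bound, up to a polynomial change in accuracy. As a consequence, for updates of bounded size, path coupling in any locally defined metric within a constant factor of Hamming distance gives $O(\log^4 n)$ rounds.
\end{abstract}

\section{Introduction}

This paper is about turning a proof of rapid mixing for a sequential Markov chain into a distributed sampling algorithm. The distributions of interest are the Gibbs distributions of spin systems, also called undirected graphical models. A standard example is the uniform distribution on the proper $k$-colorings of a graph $G=(V,E)$ with $n$ vertices and maximum degree $\Delta$.

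We work in Linial's LOCAL model~\cite{Linial}, where $G$ is also the communication network. In one round every vertex computes and exchanges messages with its neighbors, with no limit on computation or message size. At the end each vertex outputs its own spin, and the joint output should be close to the target in total variation distance. Even colorings of a path need $\Omega(\log n)$ rounds~\cite{FSY}, so the goal is $O(\log n)$.

The usual sequential samplers are local Markov chains. The Glauber dynamics updates one vertex, the flip dynamics~\cite{Vigoda} swaps the colors on a small two-colored component, and a block dynamics resamples a whole neighborhood. A basic tool for analyzing them is the path coupling method of Bubley and Dyer~\cite{BD}. If one coupled step shrinks the expected distance between adjacent configurations by a factor $1-\Omega(1/n)$, then the chain mixes in $O(n\log n)$ steps. When $\Delta$ is bounded, running distant updates simultaneously gives $O(\log n)$ rounds. For large $\Delta$ this scheduling loses a factor polynomial in $\Delta$, and the problem is to remove that factor.

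For the Glauber dynamics on colorings with $k>(2+\delta)\Delta$, it was removed by Fischer and Ghaffari~\cite{FG} and by Feng, Hayes, and Yin~\cite{FHY18}. Later work gave faithful simulations of single-site chains~\cite{FHY21,LY}. The more general of these, due to Liu and Yin~\cite{LY}, requires the Dobrushin influence matrix to have a bounded operator norm. Without using a chain, Feng and Yin~\cite{FY} obtained $O(\log^3 n)$ rounds from strong spatial mixing.

Carlson, Frishberg, and Vigoda~\cite{CFV} took up updates of more than one vertex. Their distributed flip dynamics mixes in $O(\log n)$ rounds slightly below $k=11\Delta/6$, but it does not preserve the uniform distribution. They asked whether, for an arbitrary spin system, path coupling for a local chain implies an $O(\log n)$-round sampler.

We answer yes for Hamming distance and give two results for other metrics. In the following summary the locality radius, the contraction rate and the error are constants. None of the bounds depends on $\Delta$ or on the number of spins.
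\begin{enumerate}
\item \emph{Hamming distance.} If a local chain satisfies path coupling in Hamming distance with polynomially bounded weights, then its stationary distribution can be sampled in $O(\log n)$ rounds (Theorem~\ref{thm:main}). One update may change arbitrarily many vertices. More generally, if a coupled step \emph{expands} that distance at a bounded rate, then $T$ updates per vertex can be simulated in $O(T+\log n)$ rounds (Theorem~\ref{thm:sim}). For such chains it does not matter how mixing is proved.

\item \emph{Other metrics, under pinning.} Every locally admissible spin system with bounded coupling independence can be sampled in $O(\log n)$ rounds (Theorem~\ref{thm:ci}). This covers reversible chains with updates of bounded size that satisfy path coupling under every pinning, in any metric within a constant factor of Hamming distance (Corollary~\ref{cor:pin}).

\item \emph{Other metrics, without pinning.} For every local chain, the number of rounds needed to simulate it is determined by how far an initial spin influences the trajectory, up to a polylogarithmic factor and a polynomial change in accuracy (Theorem~\ref{thm:radius}). For updates of bounded size, this gives $O(\log^4 n)$ rounds from path coupling in any locally defined metric within a constant factor of Hamming distance (Theorem~\ref{thm:localmetric}).
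\end{enumerate}
One case remains open. For a general metric to which neither of the first two results applies, we do not prove $O(\log n)$ rounds, and we prove a polylogarithmic bound only under the assumptions of the third.

\subsection{Motivation}

Larger updates are a standard way to get past the limits of single-site arguments. The difficulty met in~\cite{CFV} shows that parallelizing them by hand is delicate, because the rule that resolves conflicts can change the stationary distribution. A general theorem lets an existing sequential analysis be used as it stands. For example, Corollary~\ref{cor:flip} runs the flip dynamics in $O(\log n)$ rounds with the uniform distribution as its target. This is not a new threshold for colorings: for large $\Delta$, the range $k\ge(1+\delta)\Delta$ follows from the recent mixing bound of Boban et al.~\cite{Boban} together with~\cite{LY}.

Our second result applies where Dobrushin-type hypotheses fail. It gives an $O(\log n)$-round sampler for the ferromagnetic Ising model in a constant positive field, on every graph and at every temperature (Corollary~\ref{cor:ising}). Samplers of polylogarithmic depth were known for this model on a PRAM~\cite{CLYZ}. Coupling independence, introduced by Chen and Zhang~\cite{CZ}, implies strong spatial mixing~\cite{CFGZZ}, so~\cite{FY} already gives $O(\log^3 n)$ rounds. That sampler is exact conditioned on success, while ours is approximate. Liu, Wang, Yin, and Zhou~\cite{LWYZ} recently used coupling independence to sample a single spin exactly. They also assume a lower bound on the marginals, and they measure sequential work, which is polynomial in $\Delta$.

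\subsection{Technical Contribution}

Like Liu and Yin~\cite{LY}, we fix the update times in advance and repeatedly recompute all updates in parallel. They also fix the random seed of each update and use a universal coupling, that is, one rule which couples all distributions at once. For block updates this loses too much. A universal coupling of distributions on $\{0,1\}^s$ embeds the transportation metric into $L_1$, so it must lose a factor $\Omega(s)$ by a theorem of Khot and Naor~\cite{KN}.

We use no fixed seed. When the input to an update changes, we \emph{re-couple} its outcome, using an optimal coupling of the old and new distributions. The final trajectory has the right law because the inputs to an update depend only on earlier updates. Re-coupling a stored run was used by Feng, He, Sun, and Yin~\cite{FHSY} to maintain Gibbs samples under changes to the model. Here it is an iteration that converges in parallel. A path coupling may also pair updates made at different places. We remove this difficulty by assigning each update to a random one of its vertices, at the cost of a constant factor.

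For coupling independence, every vertex reveals the spins of its own ball in a shared random order, using a universal coupling. This combination appears in the parallel sampler of Anari, Gao, and Rubinstein~\cite{AGR}. We show that the procedure amplifies a discrepancy by only a polynomial factor, which the influence decay of~\cite{CFGZZ} overcomes within distance $O(\log n)$.

For the third result, we build a long run from many short independent runs by repeated doubling. Two runs are joined by changing the initial state of the second, one vertex at a time. Each change is a local resampling, scheduled by a network decomposition as in~\cite{GKM,FY}. This needs a bound only on the influence of the initial state, and no spatial mixing under conditioning.

\section{Distributed Re-coupling}
\label{sec:alg}

This section defines local chains, describes the algorithm and states the results for Hamming distance.

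\subsection{Preliminaries}

The graph $G$ is connected, with $n\ge2$ vertices, distance $\dist$ and balls $B(v,\ell)$. The set $Q$ of spins is finite. Configurations $x,y\in Q^V$ are \emph{adjacent at $v$} if they differ exactly at $v$. Given weights $w_v\in[1,W]$, let $H_w(x,y)=\sum_{v:\,x(v)\ne y(v)}w_v$. We write $H$ when all weights are $1$.

For a metric $d$, let $\Wass_d(p,p')$ be the minimum of $\E\,d(X,Y)$ over couplings of $X\sim p$ and $Y\sim p'$. It satisfies the triangle inequality. By duality it equals the maximum of $\E_pf-\E_{p'}f$ over $1$-Lipschitz functions $f$.

For $\eps\in(0,1)$, an algorithm \emph{$\eps$-samples} a distribution if its joint output is within total variation distance $\eps$ of it. Vertices have unique identifiers and private randomness. They know $n$, $\eps$, the numerical parameters in the hypotheses, and their own local inputs (such as a weight and an initial spin).

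\subsection{Moves}

A \emph{move} is a map $a:V\to Q\cup\{\bot\}$. Its support is $\supp(a)=\{u:a(u)\ne\bot\}$, and we write $u\in a$ for $u\in\supp(a)$. The empty move is $\emptyset$. The configuration $x^a$ is obtained by overwriting $x$ with $a$ on $\supp(a)$. We identify each transition of a chain with the move that lists exactly the changed vertices and their new spins. The distance between moves and the size of a move are
\[
D(a,b)=\sum_{u:\,a(u)\ne b(u)}w_u,\qquad |a|=D(a,\emptyset).
\]

\subsection{Markov Chains}

A chain $P$ on $Q^V$ has \emph{scale} $N\ge1$ if, from every state, each vertex changes with probability at most $1/N$. The Glauber and flip dynamics have scale $n$. For $a\ne\emptyset$, let $\kappa(x,a)/N$ be the probability of making the move $a$ from $x$. Thus
\begin{equation}\label{eq:scale}
\sum_{a\ni u}\kappa(x,a)\le1\qquad\text{for all $x$ and $u$.}
\end{equation}
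As is usual in path coupling, and as in~\cite{CFV}, the chain is defined on all of $Q^V$ even if its stationary distribution lives on a subset.

\begin{definition}
For an integer $r\ge1$, the chain is \emph{$r$-local} if $\kappa(x,a)=0$ whenever $\supp(a)$ has diameter greater than $r$, and $\kappa(x,a)$ can be computed from the spins and inputs within distance $r$ of $\supp(a)$.
\end{definition}

The \emph{continuous-time chain} makes each move $a$ at rate $\kappa(x,a)$. Equivalently, it takes steps of $P$ at the times of a Poisson process of rate $N$. A \emph{run of length $T$} is its trajectory on $[0,T]$.

A metric $d$ on $Q^V$ is a \emph{path metric of distortion $K$} if $d(x,y)\in[1,K]$ for adjacent pairs and $d$ is the shortest-path metric of these values. Then $H\le d\le KH$. For example, $H_w$ is a path metric of distortion $W$.

\begin{definition}
Let $\beta\in(0,1]$ and $\Lambda\ge0$. The chain satisfies \emph{path coupling at rate $\beta$} in $d$ if, for all adjacent $x,y$,
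\[
\Wass_d(P(x,\cdot),P(y,\cdot))\le(1-\beta/N)\,d(x,y).
\]
It is \emph{$\Lambda$-stable} for $H_w$ if, for all adjacent $x,y$,
\[
\Wass_{H_w}(P(x,\cdot),P(y,\cdot))\le(1+\Lambda/N)\,H_w(x,y).
\]
\end{definition}

Stability is a lower bound on the coarse Ricci curvature of Ollivier~\cite{Ollivier}. Both inequalities extend to all pairs by the triangle inequality along a shortest path~\cite{BD}. Under path coupling there is therefore a unique stationary distribution $\mu$. Averaging over the Poisson number of steps shows that, from any start,
\begin{equation}\label{eq:mix}
\TV(X_T,\mu)\le Kn\,e^{-\beta T}.
\end{equation}

\subsection{Algorithm Description}
\label{sec:description}

We first share the rate of each move among its vertices. For $u\in V$, define a distribution $q_u(x)$ on moves by
\[
q_u(x)(a)=\kappa(x,a)\,\frac{w_u}{|a|}\qquad\text{for }a\ni u,
\]
with the remaining mass on $\emptyset$. This is possible by~\eqref{eq:scale}, and $\sum_uq_u(x)(a)=\kappa(x,a)$ for $a\ne\emptyset$. So the continuous-time chain can be run by giving each vertex $u$ a Poisson clock of rate $1$ and applying a move drawn from $q_u(x)$ whenever it rings.

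Given an initial state $x_0$, a time $T$ and an iteration count $L$, the algorithm is as follows.
\begin{enumerate}
\item Each vertex generates its clock on $[0,T]$. For the analysis, number all the rings in order of time as $(u_1,t_1),(u_2,t_2),\dots$.
\item For each ring $i$, let $a_i^0=\emptyset$ and let $p_i^0$ be the point mass at $\emptyset$. For each $\ell\ge0$, let $X_t^\ell$ denote $x_0$ overwritten, in order of time, by the moves $a_i^\ell$ with $t_i\le t$.
\item For $\ell=1,\dots,L$, do the following for all rings $i$ in parallel.
\begin{enumerate}
\item Compute $p_i^\ell=q_{u_i}(X^{\ell-1}_{t_i-})$.
\item By a fixed rule, choose a coupling of $p_i^{\ell-1}$ and $p_i^\ell$ that is optimal for $D$. Using fresh randomness, draw $a_i^\ell$ from this coupling conditioned on its first coordinate being $a_i^{\ell-1}$.
\end{enumerate}
\item Each vertex outputs its coordinate of the trajectory $X^L$.
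\end{enumerate}

\begin{lemma}\label{lem:local}
For an $r$-local chain the algorithm takes $O(rL)$ rounds.
\end{lemma}
\begin{proof}
The moves of $q_u(x)$ lie in $B(u,r)$, and $q_u(x)$ depends only on the spins and inputs in $B(u,2r)$. On that ball, $X^{\ell-1}$ is determined by $x_0$ and the rings in $B(u,3r)$. So each iteration takes $3r$ rounds.
\end{proof}

We can now state the simulation theorem and the main result.

\begin{theorem}\label{thm:sim}
Let $P$ be $r$-local and $\Lambda$-stable for $H_w$. From any initial state, the algorithm with $L=\lceil6e(\Lambda+4)T+\log_2(nW/\eps)\rceil$ $\eps$-samples a run of length $T$. It takes $O\bigl(r((1+\Lambda)T+\log(nW/\eps))\bigr)$ rounds.
\end{theorem}

\begin{theorem}\label{thm:main}
Let $P$ be $r$-local and satisfy path coupling at rate $\beta$ in $H_w$. Then its stationary distribution can be $\eps$-sampled in $O\bigl(\frac r\beta\log\frac{nW}\eps\bigr)$ rounds. The implied constant is absolute.
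\end{theorem}

\begin{remark}
Each re-coupling solves a transportation problem whose size is polynomial in the number of moves available at one vertex. The local computation is therefore polynomial whenever those moves and their rates can be listed in polynomial time. The algorithm does not need to know the coupling in the hypothesis.
\end{remark}

\begin{remark}
Stability includes the condition of~\cite{LY}. Let $A(v,u)$ be the Dobrushin influence of $v$ on $u$ for a single-site chain, and suppose $\|A\|_p\le C$ for some $p\in[1,\infty]$. The vector $w=\sum_{j\ge0}(A/2C)^j\mathbf 1$ has entries in $[1,2n]$ and satisfies $Aw\le2Cw$. Hence the chain is $2C$-stable for $H_w$. The algorithm of~\cite{LY} also has short messages, which we do not claim.
\end{remark}

\section{Analysis of Distributed Re-coupling}
\label{sec:analysis}

\subsection{Overview}

We show that the iteration, if continued forever, settles on an exact run of the chain. We then bound the number of iterations. The hypothesis enters only through the following lemma, whose proof is deferred to Section~\ref{sec:shared}.

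\begin{lemma}\label{lem:shared}
Let $P$ be $\Lambda$-stable for $H_w$ and put $M=3(\Lambda+4)$. For all $x,y\in Q^V$,
\[
\sum_{u\in V}\Wass_D(q_u(x),q_u(y))\le M\,H_w(x,y).
\]
\end{lemma}

Let $\mathcal F_i$ consist of all the clocks together with all randomness used, in all iterations, at rings $1,\dots,i-1$.

\begin{lemma}\label{lem:exact}
Conditioned on $\mathcal F_i$, each pair $(a_i^{\ell-1},a_i^\ell)$ is an optimal coupling of $p_i^{\ell-1}$ and $p_i^\ell$. Moreover, $a_i^\ell$ is constant for $\ell\ge i$, and the limiting trajectory $X^\infty$ is an exact run of the chain.
\end{lemma}
\begin{proof}
The moves at a ring depend only on that ring and earlier ones. So the whole sequence $p_i^0,p_i^1,\dots$ is determined by $\mathcal F_i$, and the randomness at ring $i$ is independent of $\mathcal F_i$. By induction on $\ell$, the conditional law of $a_i^\ell$ is $p_i^\ell$, and consecutive moves have the chosen coupling.

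Suppose that $a_j^\ell$ is constant for $\ell\ge j$ whenever $j<i$. Then $X^\ell_{t_i-}$ is constant for $\ell\ge i-1$, so $p_i^\ell$ is constant for $\ell\ge i$. The optimal coupling of a distribution with itself is the identity, so $a_i^\ell$ is constant for $\ell\ge i$. Conditioned on $\mathcal F_i$, its final value has law $p_i^i=q_{u_i}(X^\infty_{t_i-})$. This is the rule of the chain.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:sim} and~\ref{thm:main}}

\begin{proof}[Proof of Theorem~\ref{thm:sim}]
For $\ell\ge1$ let
\[
F_\ell(t)=\E\sum_{i:\,t_i\le t}D(a_i^\ell,a_i^{\ell-1}).
\]
If two lists of moves agree at a vertex, then so do the resulting configurations. Hence $\E\,H_w(X_t^\ell,X_t^{\ell-1})\le F_\ell(t)$. By~\eqref{eq:scale},
\[
F_1(t)=t\sum_{a\ne\emptyset}\kappa(x_0,a)|a|\le t\,nW.
\]
For every $\ell$, the configuration $X^\ell_{s-}$ depends only on the rings before time $s$. Since each clock has rate $1$, Lemmas~\ref{lem:exact} and~\ref{lem:shared} give
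\[
F_{\ell+1}(t)=\int_0^t\E\sum_u\Wass_D\bigl(q_u(X^\ell_{s-}),q_u(X^{\ell-1}_{s-})\bigr)\,ds\le M\int_0^tF_\ell(s)\,ds.
\]
By induction $F_\ell(T)\le nW(MT)^\ell/\ell!$, which is at most $nW2^{-\ell}$ once $\ell\ge2eMT$. Distinct moves are at distance at least $1$, so
\[
\Pr(X^L\ne X^\infty)\le\sum_{\ell>L}F_\ell(T)\le nW2^{-L}\le\eps.
\]
Lemmas~\ref{lem:exact} and~\ref{lem:local} complete the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The chain is $0$-stable. Let every vertex choose any initial spin, and apply Theorem~\ref{thm:sim} with error $\eps/2$ and $T=\beta^{-1}\ln(2nW/\eps)$. By~\eqref{eq:mix}, the final state is within $\eps$ of $\mu$.
\end{proof}

\subsection{Flip Dynamics}

In the flip dynamics, a cluster is a maximal set connected by paths that alternate between two given colors. Each cluster of at most six vertices is flipped with a probability that depends only on its size and is at most $1/(nk)$. Larger clusters are never flipped. For $\Delta\ge125$ and $k\ge1.809\Delta$, Carlson and Vigoda~\cite{CV} choose these probabilities so that path coupling holds in a non-Hamming metric. Their chain is within $\eps$ of the uniform distribution on proper colorings after $O(n\log(n/\eps))$ steps, from any labeling.

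\begin{corollary}\label{cor:flip}
For $\Delta\ge125$ and $k\ge1.809\Delta$, re-coupling the flip dynamics $\eps$-samples a uniform proper $k$-coloring in $O(\log(n/\eps))$ rounds.
\end{corollary}
\begin{proof}
The chain is $5$-local with scale $n$. Let $x,y$ be adjacent at $v$. A cluster of $x$ is also a cluster of $y$, with the same move, unless it contains $v$ or it is the cluster of a neighbor $u$ of $v$ for the colors $\{x(u),y(v)\}$. So each chain has at most $k+\Delta\le2k$ exceptional clusters. If all other flips are matched, the expected Hamming distance is at most $1+2\cdot2k\cdot6/(nk)$. The chain is thus $24$-stable, and Theorem~\ref{thm:sim} applies with $T=O(\log(n/\eps))$.
\end{proof}

\section{Coupling Analysis for Shared Moves}
\label{sec:shared}

We now prove Lemma~\ref{lem:shared}. By the triangle inequality we may assume that $x,y$ are adjacent at a vertex $v$. Let $(A,B)$ be the moves made from $x$ and $y$ under the coupling given by stability.

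\subsection{Distance Between the Coupled Moves}

A move lists only changed vertices. So for $u\ne v$ we have $A(u)\ne B(u)$ exactly when $x^A(u)\ne y^B(u)$. If neither move contains $v$, then $D(A,B)=H_w(x^A,y^B)-w_v$. Otherwise $D(A,B)\le H_w(x^A,y^B)+w_v$, and this case has probability at most $2/N$. Therefore
\begin{equation}\label{eq:movedist}
N\,\E\,D(A,B)\le(\Lambda+4)\,w_v.
\end{equation}

\subsection{Sharing the Coupling Among Vertices}

For each $u$, choose a $1$-Lipschitz function $f_u$ on moves that attains $\Wass_D(q_u(x),q_u(y))$, normalized by $f_u(\emptyset)=0$. Then $|f_u(a)|\le|a|$. By the definition of $q_u$,
\[
\sum_u\Wass_D(q_u(x),q_u(y))=N\,\E\,\Gamma(A,B),
\quad\text{where}\quad
\Gamma(a,b)=\sum_{u\in a}\frac{w_u}{|a|}f_u(a)-\sum_{u\in b}\frac{w_u}{|b|}f_u(b).
\]
We claim that $\Gamma(a,b)\le3D(a,b)$. This is clear if both moves are empty. Otherwise let $m=\max(|a|,|b|)$, and let $c$ be the weight of $\supp(a)\cap\supp(b)$. Note that $m-c\le D(a,b)$. Split off from $\Gamma(a,b)$ the part
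\[
\sum_{u\in\supp(a)\cap\supp(b)}\frac{w_u}{m}\bigl(f_u(a)-f_u(b)\bigr)\le D(a,b).
\]
In each of the two original sums, the remaining coefficients are nonnegative and add up to at most $1-c/m$. They multiply numbers of absolute value at most $m$. So each remainder has absolute value at most $m-c\le D(a,b)$, which proves the claim. Together with~\eqref{eq:movedist}, the claim proves Lemma~\ref{lem:shared}.\qed

\section{Beyond Hamming: Coupling Independence}
\label{sec:ci}

Path coupling in a general metric gives no direct bound on $\Lambda$, since new disagreements can be paid for by lowering the weight of old ones. This section and the next do not assume stability. Both use the unlimited local computation of the LOCAL model.

\subsection{Definitions and Results}

A \emph{spin system} is a distribution $\mu(x)\propto\prod_Sf_S(x|_S)$, where the $S$ are cliques of $G$ and each factor $f_S\ge0$ is known to the vertices of $S$. It has the Markov property: given the spins on a separating set, the two sides are independent. The \emph{induced subsystem} on $U\subseteq V$ keeps the vertices of $U$ and the factors with $S\subseteq U$.

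A \emph{pinning} $\sigma$ assigns spins to some of the vertices. It is \emph{feasible} if it has positive probability. In that case $\mu^\sigma$ denotes the conditional distribution on $Q^V$, and $\mu^\sigma_u$ its marginal at $u$. Following~\cite{FY}, the system is \emph{locally admissible} if a pinning is feasible whenever it makes all factors inside its domain positive. This holds for all systems with positive factors, for the hard-core model, and for colorings with $k>\Delta$.

\begin{definition}[\cite{CZ}]
For $C\ge1$, the system is \emph{$C$-coupling independent} if $\Wass_H(\mu^\sigma,\mu^\tau)\le C$ for all feasible pinnings $\sigma,\tau$ that have the same domain and differ at one vertex.
\end{definition}

\begin{theorem}\label{thm:ci}
Let $\mu$ be a spin system, and suppose that either
\begin{enumerate}
\item[(a)] $\mu$ is $C$-coupling independent and locally admissible, or
\item[(b)] every induced subsystem of $\mu$ is $C$-coupling independent.
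\end{enumerate}
Then $\mu$ can be $\eps$-sampled in $O(C^2\log(n/\eps))$ rounds. The implied constant is absolute.
\end{theorem}

Case (b) allows arbitrary hard constraints. For a chain $P$ and a pinning $\sigma$, let $P^\sigma$ be the chain on configurations extending $\sigma$ that rejects every move containing a pinned vertex. We use the same scale for $P$ and $P^\sigma$.

\begin{corollary}\label{cor:pin}
Let $\mu$ be a locally admissible spin system. Let $P$ be reversible with respect to $\mu$, with moves of at most $s$ vertices. Suppose that for every feasible $\sigma$ the chain $P^\sigma$ satisfies path coupling at rate $\beta$ in some path metric of distortion $K$. Then $\mu$ can be $\eps$-sampled in $O((Ks/\beta)^2\log(n/\eps))$ rounds.
\end{corollary}

Neither the chain nor the metrics need be local here.

\begin{corollary}\label{cor:ising}
Let $G$ be a simple graph, and let
\[
\mu(x)\propto\exp\Bigl(\sum_{uv\in E}J_{uv}\,x(u)x(v)+\sum_vh_v\,x(v)\Bigr),\qquad x\in\{-1,+1\}^V,
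\]
where $J_{uv}>0$ and $\tanh h_v\ge\eta>0$. Then $\mu$ can be $\eps$-sampled in $O(\eta^{-4}\log(n/\eps))$ rounds.
\end{corollary}

\subsection{Decay of Influence}

The next lemma adapts the argument of~\cite[Theorem 12]{CFGZZ} so that it uses only feasible pinnings. Put $b=\lceil2eC\rceil$ and $\theta=1/(2b)$. Fix $o\in V$ and let $g(u)=e^{-\theta\,\dist(u,o)}$. We regard an unpinned vertex as having the value $\bot$. Distances are measured in $G$, also for induced subsystems.

\begin{lemma}\label{lem:decay}
Let $\nu$ be a $C$-coupling independent spin system on $G$ or on an induced subgraph of $G$. For all feasible pinnings $\sigma,\tau$, with possibly different domains,
\[
\sum_ug(u)\,\TV(\nu_u^\sigma,\nu_u^\tau)\le10C\sum_{v:\,\sigma(v)\ne\tau(v)}g(v).
\]
\end{lemma}
\begin{proof}
Any two feasible pinnings are joined by a sequence of feasible pinnings: remove the differing pins of the first one at a time, and then add those of the second. This takes at most two steps per differing vertex. We first bound the effect of one step.

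Let $I(\ell)$ be the maximum of $\sum_{u:\,\dist(u,v)\ge\ell}\TV(\nu_u^{\pi},\nu_u^{\pi'})$ over all vertices $v$ and feasible pinnings $\pi,\pi'$, where $\pi'$ is $\pi$ with one more pin, at $v$. The distribution $\nu^\pi$ is a mixture over the spin at $v$. So there is a coupling of $X\sim\nu^\pi$ and $Y\sim\nu^{\pi'}$ with $\E\,H(X,Y)\le C$. In particular $I(0)\le C$.

For some $j\in\{1,\dots,b\}$, the sphere $S$ of radius $j$ around $v$ contains at most $C/b$ disagreements in expectation. If $\dist(u,v)\ge\ell+b$, the Markov property gives
\[
\nu_u^\pi=\E\,\nu_u^{\pi\cup X|_S},\qquad\nu_u^{\pi'}=\E\,\nu_u^{\pi\cup Y|_S}.
\]
Every such $u$ is at distance at least $\ell$ from $S$. Joining $\pi\cup X|_S$ to $\pi\cup Y|_S$ as above, we get $I(\ell+b)\le(2C/b)I(\ell)\le I(\ell)/e$. Hence $I(ib)\le Ce^{-i}$. Since $g(u)\le g(v)e^{\theta\,\dist(u,v)}$,
\[
\sum_ug(u)\,\TV(\nu_u^\pi,\nu_u^{\pi'})\le g(v)\sum_{i\ge0}e^{(i+1)/2}I(ib)\le5C\,g(v).
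\]
Summing over the steps that join $\sigma$ to $\tau$ proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ci}}

Each vertex $u$ draws an exponential time $t_u$ of mean $1$ and an independent sequence of uniform points $(c_1,z_1),(c_2,z_2),\dots$ in $Q\times[0,1]$. For a distribution $p$ on $Q$, let $\mathsf S_u(p)$ be the first $c_i$ with $z_i<p(c_i)$. This is the standard universal coupling (see~\cite{LY}), and $\mathsf S_u(p)$ has law $p$. If $\TV(p,p')=\delta$, the first point below $\max(p,p')$ is also below $\min(p,p')$ with probability $(1-\delta)/(1+\delta)$. So
\begin{equation}\label{eq:universal}
\Pr\bigl(\mathsf S_u(p)\ne\mathsf S_u(p')\bigr)\le2\,\TV(p,p').
\end{equation}

To \emph{reveal} a set of vertices under a distribution $\nu$, go through them in increasing order of $t_u$ and give $u$ the spin $\mathsf S_u(\nu_u^\tau)$, where $\tau$ consists of the spins revealed so far. Let $X$ be the result of revealing $V$ under $\mu$. By the chain rule, $X\sim\mu$.

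Put $T=\ln(2n/\eps)$ and $R=\lceil(20C+2)T/\theta\rceil$. Each vertex $o$ collects the factors and the randomness in $B(o,R)$. Let $U=B(o,R-1)$ and $S=B(o,R)\setminus U$. The vertex $o$ defines a distribution $\nu$ as follows.
\begin{itemize}
\item In case (a), it finds a pinning $\xi$ of $S$ that makes all factors inside $S$ positive, and sets $\nu=\mu^\xi$. The law of $\nu$ on $U$ depends only on $\xi$ and the collected factors.
\item In case (b), $\nu$ is the induced subsystem on $B(o,R)$.
\end{itemize}
It then reveals $U$ under $\nu$, obtaining a configuration $Y$, and outputs $Y(o)$. This takes $O(R)$ rounds. By a union bound it suffices to show that $\Pr(Y(o)\ne X(o))\le\eps/n$.

Let $\sigma$ and $\tau$ be the parts of $X$ and $Y$ revealed by time $t$, and let
\[
\Phi(t)=\sum_{u\in U:\,t_u\le t}g(u)\,\mathbf 1(X(u)\ne Y(u)).
\]
Every vertex outside $U$ has $g\le e^{-\theta R}$. We claim that
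\begin{equation}\label{eq:drift}
\sum_{u\in U}g(u)\,\TV(\mu_u^\sigma,\nu_u^\tau)\le10C\bigl(\Phi(t)+ne^{-\theta R}\bigr).
\end{equation}
In case (a), apply Lemma~\ref{lem:decay} to $\mu$ with the pinnings $\sigma$ and $\tau\cup\xi$. In case (b), draw the spins $\zeta$ on $S$ from $\mu^\sigma$. Then $\sigma|_U\cup\zeta$ is feasible for $\nu$, and the Markov property gives $\mu_u^\sigma=\E\,\nu_u^{\sigma|_U\cup\zeta}$ for $u\in U$. Apply Lemma~\ref{lem:decay} to $\nu$ with the pinnings $\sigma|_U\cup\zeta$ and $\tau$, and average over $\zeta$.

Given the history up to time $t$, each unrevealed vertex is revealed at rate $1$, and its points have not been used. By~\eqref{eq:universal} and~\eqref{eq:drift},
\[
\E\,\Phi(t)\le20C\int_0^t\bigl(\E\,\Phi(s)+ne^{-\theta R}\bigr)\,ds.
\]
Gr\"onwall's inequality gives $\E\,\Phi(T)\le ne^{20CT-\theta R}\le ne^{-2T}$. Since $g(o)=1$,
\[
\Pr(Y(o)\ne X(o))\le\Pr(t_o>T)+\E\,\Phi(T)\le e^{-T}+ne^{-2T}\le\eps/n.
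\]
This proves the theorem.\qed

\subsection{Path Coupling Under Pinning}

The step from contraction to coupling independence is known~\cite{BCC,Liu,CFGZZ}. We include it to show that the constant does not involve $\Delta$.

\begin{proof}[Proof of Corollary~\ref{cor:pin}]
Let $\sigma'$ be a feasible pinning obtained from $\sigma$ by adding a pin at $v$, and let $d$ be the metric for $P^\sigma$. By reversibility, $\mu^\sigma$ and $\mu^{\sigma'}$ are stationary for $P^\sigma$ and $P^{\sigma'}$, respectively. From a state extending $\sigma'$, the two chains can make the same move unless that move contains $v$. This has probability at most $1/N$ and creates distance at most $Ks$. Hence
\begin{align*}
\Wass_d(\mu^{\sigma'},\mu^\sigma)
&\le\Wass_d(\mu^{\sigma'}P^{\sigma'},\mu^{\sigma'}P^\sigma)+\Wass_d(\mu^{\sigma'}P^\sigma,\mu^\sigma P^\sigma)\\
&\le Ks/N+(1-\beta/N)\,\Wass_d(\mu^{\sigma'},\mu^\sigma).
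\end{align*}
So $\Wass_H(\mu^{\sigma'},\mu^\sigma)\le Ks/\beta$, and Theorem~\ref{thm:ci}(a) applies with $C=2Ks/\beta$.
\end{proof}

\subsection{The Ising Model in a Field}

\begin{proof}[Proof of Corollary~\ref{cor:ising}]
Let $t_e=\tanh J_e$ and $\eta_v=\tanh h_v$. We first sample $F\subseteq E$ with probability proportional to
\[
\prod_{e\in F}t_e\prod_{v:\,\deg_F(v)\text{ odd}}\eta_v.
\]
This is a spin system with positive factors on the line graph, whose rounds can be simulated on $G$ with constant overhead. We verify coupling independence by an argument that follows Chen and Zhang~\cite{CZ}.

Give each vertex an offset $p_v\in\{0,1\}$, and charge the factor $\eta_v$ when $\deg_F(v)+p_v$ is odd. Pinning an edge deletes it and updates the offsets at its ends. So it suffices to couple two such distributions whose offsets differ at a single vertex $u$. During the coupling some vertices become \emph{hard}, meaning that $\eta_v$ is replaced by $0$. Initially none is hard.

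Suppose $u$ is not hard. Let $\mathcal E$ be the event that $\deg_F(u)+p_u$ is even for the first offset. The two distributions coincide given $\mathcal E$, and also given its complement. If $z$ denotes the odds of $\mathcal E$ without the factor at $u$, then its two probabilities differ by
\[
\frac{z}{z+\eta_u}-\frac{\eta_uz}{\eta_uz+1}\in\Bigl[0,\frac{1-\eta_u}{1+\eta_u}\Bigr],
\]
read as $0$ when $z=\infty$. Couple the two indicators optimally. With probability at least $\eta$ they agree, and we finish with identical samples. Otherwise $\mathcal E$ holds only in the first copy, and $u$ has become hard in both.

Suppose $u$ is hard. It has an unpinned edge, because both distributions are well defined and their offsets at $u$ differ. Reveal that edge in both copies. If the outcomes agree, continue at $u$. If they disagree, the offsets now differ only at the other end of the edge, and we continue there.

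The first visit to each vertex ends the process with probability at least $\eta$. So the number $m$ of visited vertices is dominated by a geometric variable of mean $1/\eta$. At most $\binom m2$ edges disagree, and $\E\binom m2\le\eta^{-2}$. Changing one pin changes two offsets, so $C=1+2\eta^{-2}$ suffices. Theorem~\ref{thm:ci}(a) now samples $F$ with error $\eps/2$ within the stated number of rounds.

It remains to produce spins. Add a ghost vertex, joined to each $v$ by an edge $e$ with $J_e=h_v$ and $t_e=\eta_v$. Extend $F$ to an even subgraph by adding the ghost edges at its odd vertices. Then take the union with an independent set of edges that contains each $e$ independently with probability $t_e$. By Grimmett and Janson~\cite{GJ}, the result has the random-cluster law with cluster weight $2$ and edge parameters $1-e^{-2J_e}$. By Edwards and Sokal~\cite{ES}, giving spin $+1$ to the component of the ghost and independent uniform signs to the other components yields $\mu$.

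Let $\ell=\lceil\eta^{-1}\ln(2n/\eps)\rceil$. Given the edges chosen in $G$, a component with more than $\ell$ vertices has no ghost edge with probability at most $(1-\eta)^\ell\le\eps/(2n)$. Each vertex therefore explores its component in $G$ for $O(\ell)$ rounds. It outputs $+1$ if it finds a ghost edge or more than $\ell$ vertices. Otherwise it outputs a random sign chosen by the vertex of least identifier in the component.
\end{proof}

\section{Beyond Hamming: General Local Chains}
\label{sec:general}

We finally drop all assumptions about pinning and reversibility.

\subsection{The Influence Radius}

\begin{definition}
The \emph{influence radius} $\rho(T,\delta)$ of a chain is the least integer $\rho\ge0$ with the following property. For all $v$ and all $x,y$ adjacent at $v$, the runs of length $T$ from $x$ and from $y$, restricted to $V\setminus B(v,\rho)$, are within total variation distance $\delta$.
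\end{definition}

An algorithm \emph{$\eps$-simulates} the chain for time $T$ if it $\eps$-samples a run of length $T$ from every initial state. Each vertex receives its own initial spin and outputs its own trajectory.

\begin{theorem}\label{thm:radius}
Let $P$ be any $r$-local chain, and let $T\ge1$.
\begin{enumerate}
\item[(a)] Every algorithm that $\eps$-simulates $P$ for time $T$ needs at least $\rho(T,2\eps)$ rounds.
\item[(b)] Let $\delta=\eps^2/(18n^3T^2)$. Given an integer $\rho\ge\rho(T,\delta)$, the chain can be $\eps$-simulated for time $T$ in $O((\rho+r)\log^3(nT/\eps))$ rounds.
\end{enumerate}
\end{theorem}

A path metric is \emph{$r$-local} if, for $x,y$ adjacent at $v$, the value $d(x,y)$ depends only on their spins in $B(v,r)$. The metrics used for colorings in~\cite{CDMPP,CFV,CV} are of this kind.

\begin{theorem}\label{thm:localmetric}
Let $P$ be $r$-local, with moves of at most $s$ vertices. Suppose that it satisfies path coupling at rate $\beta$ in an $r$-local path metric of distortion $K$. Then $\rho(T,\delta)=O(\log(2/\delta))$ for all $T$ and all $\delta\in(0,1)$, and the stationary distribution can be $\eps$-sampled in $O(\log^4(n/\eps))$ rounds. The implied constants depend only on $r,s,K,\beta$.
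\end{theorem}

\subsection{Changing the Initial State}

We represent a run by its list of moves and their times, with each move stored at its own vertices. Since moves act by overwriting, any list defines a trajectory from any initial state. Let $\nu_t^x$ be the law of the list for a run of length $t$ from $x$.

\begin{lemma}\label{lem:change}
Let $x,y$ be adjacent at $v$, let $t\le T$, and let $\rho\ge\rho(T,\delta)$. There is a randomized operation that reads and writes only in $B(v,\rho+5r)$ and maps $\nu_t^x$ to within total variation distance $\delta$ of $\nu_t^y$.
\end{lemma}
\begin{proof}
Let $U=B(v,\rho+r)$. Call a move \emph{inner} if its support lies in $U$, and \emph{outer} otherwise. An outer move of the chain avoids $B(v,\rho)$, so the outer moves can be read from the trajectory outside that ball. Their laws under $\nu_t^x$ and $\nu_t^y$ are therefore within $\delta$. The operation keeps the outer moves and resamples the inner ones from their conditional law under $\nu_t^y$. It preserves $\nu_t^y$ and uses only the outer moves, so its error is at most $\delta$.

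Under $\nu_t^y$, a list $(t_i,a_i)_i$ with trajectory $Y$ has density
\[
\prod_i\kappa(Y_{t_i-},a_i)\ \prod_{a\ne\emptyset}\exp\Bigl(-\int_0^t\kappa(Y_z,a)\,dz\Bigr).
\]
Inner moves affect $Y$ only on $U$. So they affect only the factors for moves within distance $r$ of $U$. These factors are determined by the data in $B(v,\rho+5r)$, and the operation samples proportionally to their product. If that product integrates to zero, which has probability zero under $\nu_t^y$, it outputs no inner moves.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:radius}}

For (a), consider an algorithm with $R$ rounds. Its outputs outside $B(v,R)$ have the same joint law for two initial states adjacent at $v$. So $\rho(T,2\eps)\le R$.

For (b), let $\rho'=\rho+5r$, and let $G'$ join the vertices at distance at most $2\rho'$ in $G$. We use the network decomposition of Linial and Saks~\cite{LS}. In $O(\log^2(n/\eps))$ rounds on $G'$, and with probability at least $1-\eps/3$, it partitions $V$ into clusters of diameter $O(\log(n/\eps))$, measured in $G'$. It also gives the clusters $O(\log(n/\eps))$ colors, so that distinct clusters of the same color are not adjacent in $G'$. Fix such a decomposition.

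Let $x_0$ be the initial state. Let $J$ be the least integer with $2^J\ge3n^2T^2/\eps$, and put $h=T/2^J$. First generate $2^J$ independent lists of length $h$, all from $x_0$. For each list, run fresh clocks and draw the move at each ring of $u$ from $q_u(x_0)$, as in Section~\ref{sec:description} with unit weights. This is an exact run unless at least two rings occur. So each list has error at most $(nh)^2$.

Now repeat the following $J$ times. Pair up the lists. In each pair, let $y$ be the final state of the first. Change the initial state of the second from $x_0$ to $y$, one vertex at a time, using Lemma~\ref{lem:change}. Then append it to the first. If both lists were exact and independent, the Markov property of the chain shows that the result is within $n\delta$ of a run of twice the length. Errors add, so the final list has error at most
\[
2^J\bigl((nh)^2+n\delta\bigr)\le\frac{n^2T^2}{2^J}+\frac{6n^3T^2\delta}{\eps}\le\frac{2\eps}3.
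\]

To implement one repetition, process the colors in turn. Each cluster gathers its $\rho'$-neighborhood at a leader, which applies the operations for its vertices in order of identifier, for all pairs of lists at once. Clusters of one color use disjoint neighborhoods, so this agrees with a sequential order. One repetition takes $O(\rho'\log^2(n/\eps))$ rounds, and $J=O(\log(nT/\eps))$.\qed

\subsection{Defining a Tilted Metric}

We now assume the hypotheses of Theorem~\ref{thm:localmetric}, with $K$ rounded up to an integer. Making $P$ lazier increases $N$ without changing $\kappa$, $\beta$ or the continuous-time chain. So we may assume $N\ge2n$. Set
\[
m=K(2s+1),\quad\gamma=\frac\beta4,\quad\lambda=1+\frac\gamma{2m},\quad J=\Bigl\lceil\frac{2Ks}\gamma\Bigr\rceil,\quad R_j=j(rm+r),\quad R=R_{J+1}.
\]
Fix $o\in V$, and in this section let $g(u)=\lambda^{\dist(u,o)/R}$. Give a pair $x,y$ adjacent at $v$ the weight
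\[
\omega(x,y)=g(v)\bigl(d(x,y)-\gamma\bigr),
\]
and let $d^*$ be the shortest-path metric of these weights. The factor $g$ makes distant disagreements expensive. Subtracting $\gamma$ creates slack whenever one disagreement turns into several.

We need two facts about shortest paths for $d$.

\begin{lemma}\label{lem:geodesic}
Let $z,z'$ differ exactly on a set $S$ with $|S|\le2s+1$.
\begin{enumerate}
\item[(i)] A shortest path for $d$ from $z$ to $z'$ changes only vertices within distance $rm$ of $S$.
\item[(ii)] Suppose $S=S_1\cup S_2$ with $\dist(S_1,S_2)\ge rm$. Let $z''$ equal $z'$ on $S_1$ and $z$ elsewhere. Then $d(z,z')\ge d(z,z'')+|S_2|$.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $d(z,z')\le m$, a shortest path has at most $m$ steps. Group the vertices it changes into components, linking two vertices when they are at distance at most $r$. Each component has diameter less than $rm$. Because $d$ is $r$-local, steps in different components do not affect each other's weights. The steps in a component that misses $S$ could be deleted, so there is no such component. This proves (i). In (ii), no component meets both $S_1$ and $S_2$. Doing the components that meet $S_1$ first gives a shortest path through $z''$, and $d(z'',z')\ge|S_2|$.
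\end{proof}

\subsection{Non-expansion of the Tilted Metric}

\begin{lemma}\label{lem:tilt}
For all $x,y\in Q^V$, we have $\Wass_{d^*}(P(x,\cdot),P(y,\cdot))\le d^*(x,y)$.
\end{lemma}
\begin{proof}
It suffices to prove the bound $\omega(x,y)$ for $x,y$ adjacent at a vertex $v$. Let $(A,B)$ be the moves in the path coupling. This coupling might create disagreements far from $v$, so we first truncate it at a random radius.

Choose $j$ uniformly from $\{1,\dots,J\}$, independently of $(A,B)$. Call a nonempty move $a$ \emph{far} if $\dist(v,\supp(a))>R_j$, and \emph{near} otherwise. Let $\bar a=\emptyset$ if $a$ is far, and $\bar a=a$ otherwise. A far move has the same probability from $x$ as from $y$. Given $j$, define a new coupling as follows. Each pair other than $(\emptyset,\emptyset)$ gets its probability under $(\bar A,\bar B)$. In addition, each far move is made in both copies at once, with its own probability. These events have total probability at most $2n/N\le1$ by~\eqref{eq:scale}, and otherwise neither copy moves. Both marginals are correct, and a common far move leaves $\omega$ unchanged.

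For moves $a,b$ that are near or empty, define
\[
\psi(a,b)=d(x^a,y^b)+
\begin{cases}
0&\text{if $a=b$ and $v\notin a$,}\\
-\gamma/2&\text{if $a\ne b$ and neither contains $v$,}\\
3\gamma/2&\text{if $a$ or $b$ contains $v$.}
\end{cases}
\]
We claim that $d^*(x^a,y^b)\le g(v)(\psi(a,b)-\gamma)$. In the first case the two configurations are adjacent at $v$, and the claim is immediate. In the other cases take a shortest path for $d$, with $\ell$ steps. By Lemma~\ref{lem:geodesic}(i) it changes only vertices of $B(v,R)$, where $g\le\lambda g(v)$. Since $d(x^a,y^b)\le m$, its $\omega$-length is at most
\[
\lambda g(v)\bigl(d(x^a,y^b)-\gamma\ell\bigr)\le g(v)\bigl(d(x^a,y^b)+\gamma/2-\gamma\ell\bigr).
\]
In the second case $\ell\ge2$, and in the third $\ell\ge0$. This proves the claim. As $g(v)(\psi(\emptyset,\emptyset)-\gamma)=\omega(x,y)$, it remains to show that $\E\,\psi(\bar A,\bar B)\le d(x,y)$.

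Fix an outcome $(a,b)$ of $(A,B)$. If neither move is far, truncation changes nothing. Otherwise, up to symmetry, there are four cases.
\begin{enumerate}
\item If $a=b$ is far, then $d(x,y)=d(x^a,y^b)$ by locality.
\item If $a\ne b$ and $\bar a=\bar b=\emptyset$, then $d(x,y)\le d(x^a,y^b)-1$ by Lemma~\ref{lem:geodesic}(ii) with $S_1=\{v\}$.
\item If $a$ is near, $b$ is far, and their supports are at distance at least $rm$, then $d(x^a,y)\le d(x^a,y^b)$ by Lemma~\ref{lem:geodesic}(ii) with $S_2=\supp(b)$.
\item If $a$ is near, $b$ is far, and their supports are closer than $rm$, then $d(x^a,y)\le d(x^a,y^b)+Ks$. The distances of the two supports from $v$ differ by less than $rm+r$, so this case occurs for at most one value of $j$.
\end{enumerate}
Now average over $j$, using $Ks/J\le\gamma/2$. If neither $a$ nor $b$ contains $v$, we get $\E_j\,\psi(\bar a,\bar b)\le d(x^a,y^b)$. If one of them does, we get $\E_j\,\psi(\bar a,\bar b)\le d(x^a,y^b)+2\gamma$, and this happens with probability at most $2/N$. Since $d(x,y)\ge1$ and $4\gamma=\beta$,
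\[
\E\,\psi(\bar A,\bar B)\le(1-\beta/N)\,d(x,y)+4\gamma/N\le d(x,y).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:localmetric}]
Start two copies of the chain from states adjacent at $o$, and couple every step as in Lemma~\ref{lem:tilt}. Their distance in $d^*$ is a nonnegative supermartingale with initial value at most $K$. If they ever differ outside $B(o,\rho)$, that distance is at least $\frac34\lambda^{\rho/R}$. By the maximal inequality this has probability at most $\frac43K\lambda^{-\rho/R}$. Using the same Poisson step times in both copies gives, for every $T$,
\[
\rho(T,\delta)\le\Bigl\lceil R\log_\lambda\frac{4K}{3\delta}\Bigr\rceil.
\]
Apply Theorem~\ref{thm:radius}(b) with error $\eps/2$ and $T=\beta^{-1}\ln(2Kn/\eps)$. This takes $O(\log^4(n/\eps))$ rounds, and by~\eqref{eq:mix} the final state is within $\eps$ of the stationary distribution.
\end{proof}

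\end{document}
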